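\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cone}{\ell_\infty(I)^+}

\title{An exact non-uniform ISS small-gain theorem for infinite networks}
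\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the gain operators for which every countable continuous-time network of input-to-state stable subsystems, with a common overshoot bound but arbitrary decay rates, is non-uniformly input-to-state stable. The operator is assumed to be monotone, but not continuous. The criterion consists of a bound on certain orbits of the operator and a local small-gain condition. It requires neither the uniform small-gain condition nor that each subsystem has finitely many neighbors. For linear gains with spectral radius less than one and exponentially stable subsystems with time constants bounded away from zero, we also find the worst-case decay of each component, up to constant factors, a rescaling of time and an exponent arbitrarily close to one.

\medskip\noindent
\emph{Keywords:} input-to-state stability, small-gain theorem, infinite networks, monotone operators, decay rates.
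\end{abstract}

\section{Introduction}

A network with many agents, or with an unknown number of them, is often modeled as an infinite interconnection. If the agents are heterogeneous, there may be no decay rate common to all of them. The state of the whole network then need not converge in the supremum norm. One can still ask whether each component converges, robustly with respect to the inputs, and whether this can be decided from the strength of the couplings alone.

Input-to-state stability (ISS) \cite{Son89} and the small-gain method are the standard tools for such questions. Small-gain theorems in terms of trajectories were proved for two systems in \cite{JTP94}, for finite networks of ordinary differential equations (ODEs) in \cite{DRW07}, and for finite networks of infinite-dimensional systems in \cite{Mir21a}. For infinite networks, Mironchenko, Kawan and Gl\"uck \cite{MKG21} derived uniform global stability (UGS) from the monotone bounded invertibility (MBI) property, which is equivalent to the uniform small-gain condition. They derived ISS from the monotone limit property. A Lyapunov-based theorem is given in \cite{KMZ23}. Both ISS results need a decay rate shared by all subsystems.

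Mironchenko \cite{Mir21b} dropped this requirement and introduced \emph{non-uniform ISS}, in which every component has its own decay rate, while the overshoot bound and the input gain are common. By \cite[Theorem 5.1]{Mir21b}, a network of subsystems that are ISS in semimaximum formulation has this property if
\begin{enumerate}[label=(H\arabic*)]
\item the overshoots and the external gains of the subsystems have common $\K$-bounds,
\item the internal gains have the MBI property,
\item every subsystem has finitely many neighbors.
\end{enumerate}
To our knowledge, this is still the strongest small-gain theorem for non-uniform ISS.

Later work has clarified the componentwise behavior of the gain operator itself. For networks satisfying (H3), Kawan and Zamani \cite[Proposition 3.11]{KaZ21} showed that, if an augmented operator generates a UGS system, then the iterates of the gain operator tend to zero componentwise exactly when the classical small-gain condition holds. Kawan \cite{Kaw25} studied sequentially weak$^*$ continuous operators and small-gain conditions that are localized in the interconnection graph. Both papers aim at paths of strict decay and do not treat subsystems with degenerating decay rates. Necessity of a small-gain condition, meaning necessity for the stability of all systems with given data, was studied by Ito and Jiang \cite{ItJ09} for two systems with given supply rates. Tightness results for finite networks are contained in \cite{Mir21a}.

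\subsection*{Contribution}

\emph{Our main result, Theorem~\ref{thm:main}, replaces (H2) and (H3) by a condition on the gain operator that is sufficient for non-uniform ISS of all continuous-time networks with this operator and a common overshoot bound. For countable networks the condition is also necessary.} The operator may be any monotone function of the internal and external input magnitudes. The proof gives an explicit convergence time for each component and identifies the best possible asymptotic gain.

In the standard formulations the criterion becomes explicit (Corollary~\ref{cor:standard}). In the summation formulation, (H3) can be deleted. In the semimaximum formulation, its exact replacement is that $\gamma_{ij}(R)\to0$ as $j\to\infty$ for all $i$ and $R$. Hypothesis (H2) is necessary if the external gains have a common $\Kinf$ lower bound, but not in general. Example~\ref{ex:noMBI} satisfies our criterion and violates both (H2) and (H3).

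For linear gains with spectral radius less than one and exponentially stable subsystems with time constants bounded away from zero, Theorem~\ref{thm:rates} bounds the worst-case decay of each component from above and from below in terms of one explicit function. Finally, Theorem~\ref{thm:sub} shows that under our criterion all well-posed subnetworks satisfy the same componentwise estimates, which strengthens \cite[Theorem 6.1]{Mir21b}.

The framework and the division of the stability proof into UGS and a convergence estimate are taken from \cite{MKG21,Mir21b}. Our two conditions are relatives of the UGS condition for the augmented operator in \cite{KaZ21} and of the topologically uniform no-joint-increase condition in \cite{Kaw25}. The passage to the limit in \cite{Mir21b}, which is where (H3) is used, is replaced here by a finite descent argument.

\medskip
\noindent\textbf{Notation.}
Let $\R_+=[0,\infty)$ and $\N=\{1,2,\dots\}$. The class $\K$ consists of the continuous strictly increasing functions $\R_+\to\R_+$ that vanish at zero, and $\Kinf$ of the unbounded ones. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\K$ for all $t\ge0$ and $\beta(r,\cdot)$ is continuous and decreases to zero for all $r>0$. The space $\ell_\infty(I)$ has norm $\|\cdot\|$, positive cone $\cone$, unit vectors $e_i$ and all-ones vector $\one$. Inequalities, suprema, absolute values and positive parts $s^+$ of vectors are taken componentwise. By $\PC_b(\R_+,Y)$ we denote the bounded piecewise continuous $Y$-valued functions with the supremum norm, and $\|w\|_{[0,t]}:=\sup_{\tau\in[0,t]}\|w(\tau)\|_Y$.

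\section{Control systems and stability notions}

We use the class of systems from \cite{MKG21,Mir21b}, in continuous time.

\begin{definition}
A \emph{control system} $\Sigma=(X,\Uc,\phi)$ consists of the following objects.
\begin{enumerate}[label=(\roman*)]
\item A normed state space $X$.
\item A normed space $\Uc$ of inputs $u:\R_+\to U$, closed under concatenation and left shifts, with $\|u(\cdot+\tau)\|_\Uc\le\|u\|_\Uc$ for $\tau\ge0$.
\item For each $(x,u)\in X\times\Uc$, a continuous trajectory $\phi(\cdot,x,u):[0,t_m)\to X$ with $\phi(0,x,u)=x$, where $t_m=t_m(x,u)\in(0,\infty]$.
\end{enumerate}
The existence and the value of $\phi(t,x,u)$ depend on $u$ only through $u|_{[0,t]}$, and the cocycle identity $\phi(t+h,x,u)=\phi(h,\phi(t,x,u),u(t+\cdot))$ holds for $t,h\ge0$ with $t+h<t_m$.
\end{definition}

The system is \emph{forward complete} if $t_m=\infty$ for all $(x,u)$. It has the \emph{boundedness-implies-continuation (BIC) property} if every trajectory with $t_m<\infty$ is unbounded.

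\begin{definition}
A control system is \emph{uniformly globally stable (UGS)} if there is $\mu\in\Kinf$ with
\begin{equation}\label{eq:UGS}
\|\phi(t,x,u)\|_X\le\mu\big(\max\{\|x\|_X,\|u\|_\Uc\}\big),\qquad x\in X,\ u\in\Uc,\ t<t_m(x,u).
\end{equation}
\end{definition}

This is equivalent to the usual additive estimate. UGS and BIC together imply forward completeness. We will need a standard majorization lemma with an explicit overshoot bound.

\begin{lemma}\label{lem:KL}
Let $b:\R_+^2\to\R_+$ be nondecreasing in the first and nonincreasing in the second argument. Assume that $b(r,t)\to0$ as $t\to\infty$ and that $b(r,t)\le\mu(r)$, where $\mu\in\Kinf$. Then there is $\beta\in\KL$ with $b(r,t)\le\beta(r,t)\le\mu(2r)+r$ for all $r,t\ge0$.
\end{lemma}

\begin{proof}
Set $b(r,t):=b(r,0)$ for $t<0$ and
\[
\beta(r,t):=re^{-t}+\int_1^2\!\!\int_0^1 b(\lambda r,t-\tau)\,d\tau\,d\lambda .
\]
For $r>0$ the integral is the mean of the locally bounded function $b$ over $[r,2r]\times[t-1,t]$, so it is continuous. It inherits the monotonicity of $b$ and lies between $b(r,t)$ and $b(2r,t-1)\le\mu(2r)$. All claims follow.
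\end{proof}

\section{Infinite interconnections and gain operators}

Let $I$ be a set with at least two elements and let $X_i$, $i\in I$, be normed spaces. For $Q\subset I$, let $X_Q$ be the space of bounded families $(x_j)_{j\in Q}$, $x_j\in X_j$, with the supremum norm. We identify $X_Q$ with a subspace of $X:=X_I$ by extension by zero, and write $X_{\ne i}:=X_{I\setminus\{i\}}$. The subsystems are forward complete control systems
\[
\Sigma_i=\big(X_i,\ \PC_b(\R_+,X_{\ne i})\times\Uc,\ \bar\phi_i\big),\qquad i\in I.
\]

\begin{definition}
A control system $\Sigma=(X,\Uc,\phi)$ with the BIC property is an \emph{interconnection} (or \emph{network}) of $(\Sigma_i)_{i\in I}$ if its components satisfy
\[
\phi_i(t,x,u)=\bar\phi_i\big(t,x_i,(\phi_{\ne i},u)\big),\qquad i\in I,\ t<t_m(x,u),
\]
where $\phi_{\ne i}$ equals $(\phi_j(\cdot,x,u))_{j\ne i}$ on $[0,t]$ and is zero afterwards.
\end{definition}

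The exact criterion depends on how the external input enters the network. We therefore include the external gains in the gain operator.

\begin{definition}\label{def:gain}
A \emph{gain operator} is a map $\Gamma:\cone\times\R_+\to\cone$ such that $\Gamma_i(s,q)$ does not depend on $s_i$, and $\Gamma(s,q)\le\Gamma(s',q')$ whenever $s\le s'$ and $q\le q'$.

An interconnection \emph{admits} $\Gamma$ if for each $i\in I$ there is $\beta_i\in\KL$ such that, for all $t$, $x_i$, $w$ and $u$,
\begin{equation}\label{eq:subISS}
\|\bar\phi_i(t,x_i,(w,u))\|_{X_i}\le\beta_i(\|x_i\|_{X_i},t)+\Gamma_i\big((\|w_j\|_{[0,t]})_{j\in I},\|u\|_\Uc\big),
\end{equation}
where $w_i:=0$. We denote by $\Nc(\Gamma)$ the class of interconnections that admit $\Gamma$ with a \emph{common overshoot bound}, that is, with $\beta_i(r,t)\le\sigma(r)$ for all $i,r,t$ and some $\sigma\in\Kinf$.
\end{definition}

The main examples have the form
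\begin{equation}\label{eq:additive}
\Gamma(s,q)=A(s)+(\gamma_i(q))_{i\in I},
\end{equation}
where $A:\cone\to\cone$ is monotone and $\gamma_i\in\K\cup\{0\}$. Given $\gamma_{ij}\in\K\cup\{0\}$ with $\gamma_{ii}=0$, the choices
\[
A_i(s)=\sup_{j\in I}\gamma_{ij}(s_j)\qquad\text{and}\qquad A_i(s)=\sum_{j\in I}\gamma_{ij}(s_j)
\]
give the \emph{semimaximum} operator $\Gamma_\otimes$ and the \emph{summation} operator $\Gamma_\boxplus$. Whenever we use these operators, we assume that they take values in $\cone$.

Let $\Sigma$ admit $\Gamma$, and put $v(t):=(\|\phi_j(t,x,u)\|_{X_j})_{j\in I}$ and $q:=\|u\|_\Uc$. The cocycle identity for $\Sigma_j$ and \eqref{eq:subISS} yield
\begin{equation}\label{eq:basic}
v_j(t)\le\beta_j(v_j(\tau),t-\tau)+\Gamma_j\Big(\sup_{[\tau,t]}v,\ q\Big),\qquad j\in I,\ 0\le\tau\le t<t_m .
\end{equation}

\begin{definition}[\cite{Mir21b}]
An interconnection is \emph{non-uniformly ISS} if it is forward complete and there are $\tilde\sigma,\gamma\in\Kinf$ and $\tilde\beta_i\in\KL$, $i\in I$, with $\tilde\beta_i(r,t)\le\tilde\sigma(r)$, such that for all $i$, $t$, $x$ and $u$
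\begin{equation}\label{eq:NUISS}
\|\phi_i(t,x,u)\|_{X_i}\le\tilde\beta_i(\|x\|_X,t)+\gamma(\|u\|_\Uc).
\end{equation}
\end{definition}

Such a network is UGS. To keep track of the asymptotic influence of the input, we call $\xi\in\Kinf$ a \emph{componentwise asymptotic gain} of a forward complete interconnection if there are $\tilde\beta_i\in\KL$ such that for all $i$, $t$, $x$ and $u$
\begin{equation}\label{eq:AG}
\|\phi_i(t,x,u)\|_{X_i}\le\tilde\beta_i\big(\max\{\|x\|_X,\|u\|_\Uc\},t\big)+\xi(\|u\|_\Uc).
\end{equation}
In particular, the function $\gamma$ in \eqref{eq:NUISS} is a componentwise asymptotic gain.

\section{Small-gain conditions and their characterization}

For a gain operator $\Gamma$ and $r>0$ define
\begin{equation}\label{eq:orbit}
s^0(r):=0,\qquad s^{k+1}(r):=\Gamma(s^k(r),r)+r\one .
\end{equation}
By induction, $s^k(r)$ is nondecreasing in $k$ and in $r$.

\begin{definition}\label{def:conditions}
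Let $\Gamma$ be a gain operator and $\xi\in\Kinf$.
\begin{itemize}[leftmargin=3.6em]
\item[(BO)] $\Gamma$ has the \emph{bounded orbit property} if there is $\rho\in\Kinf$ with $\|s^k(r)\|\le\rho(r)$ for all $k\ge0$ and $r>0$.
\item[(SG)] $\Gamma$ satisfies the \emph{small-gain condition with gain $\xi$} if, for all $v\in\cone$ and $q\ge0$, the inequality $v\le\Gamma(v,q)$ implies $\|v\|\le\xi(q)$.
\item[(LSG)] $\Gamma$ satisfies the \emph{local small-gain condition with gain $\xi$} if for all $i\in I$ and $R,\ep>0$ there are a finite set $F\subset I$ and $\delta>0$ such that, for all $v\in[0,R]^I$ and $q\in[0,R]$,
\begin{equation}\label{eq:LSG}
v_j\le\Gamma_j(v,q)+\delta\ \text{ for all } j\in F\qquad\Longrightarrow\qquad v_i\le\xi(q)+\ep .
\end{equation}
\end{itemize}
If the gain is not mentioned, we mean that the condition holds with some $\xi\in\Kinf$.
\end{definition}

If $\Gamma$ does not depend on $q$, then (SG) is the classical condition $\Gamma(v)\not\ge v$ for $v\ne0$. In (LSG) the coordinates outside $F$ are arbitrary in $[0,R]$. They represent subsystems that have not yet begun to converge. No uniformity of $F$ and $\delta$ in $i$ is required.

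\begin{proposition}\label{prop:compact}
(LSG) implies (SG) with the same gain. Conversely, (SG) implies (LSG) with the same gain if, for all $j\in I$ and $R>0$, the function $\Gamma_j$ is upper semicontinuous on $[0,R]^I\times[0,R]$ in the product topology.
\end{proposition}

\begin{proof}
For the first claim, apply \eqref{eq:LSG} with $R>\max\{\|v\|,q\}$ and arbitrary $i$ and $\ep$.

For the second, fix $i,R,\ep$. Let $C_{F,\delta}$ be the set of $(v,q)\in[0,R]^I\times[0,R]$ that satisfy the premise of \eqref{eq:LSG} and $v_i\ge\xi(q)+\ep$. These are closed subsets of a compact space, and by (SG) their intersection over all $F$ and $\delta$ is empty. Hence some finite intersection is empty. Since $C_{F\cup F',\min\{\delta,\delta'\}}\subset C_{F,\delta}\cap C_{F',\delta'}$, one of the sets is empty.
\end{proof}

\begin{proposition}\label{prop:standard}
For $\Gamma_\boxplus$, (LSG) is equivalent to (SG). For $\Gamma_\otimes$, (LSG) is equivalent to (SG) together with
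\begin{equation}\label{eq:vanish}
\{j\in I:\gamma_{ij}(R)\ge c\}\ \text{ is finite for all } i\in I \text{ and } R,c>0 .
\end{equation}
\end{proposition}

\begin{proof}
Consider $\Gamma_\boxplus$, or $\Gamma_\otimes$ under \eqref{eq:vanish}. Truncating the sum or the supremum shows that on $[0,R]^I\times[0,R]$ each $\Gamma_i$ is a uniform limit of continuous functions of finitely many coordinates. So it is continuous in the product topology, and Proposition~\ref{prop:compact} applies.

It remains to show that (LSG) for $\Gamma_\otimes$ implies \eqref{eq:vanish}. Suppose that the set in \eqref{eq:vanish} is infinite for some $i,R,c$, where we may assume $c\le R$. Given a finite $F$, choose $j\notin F$ in this set and let $v:=ce_i+Re_j$. Then $v_k\le\Gamma_k(v,0)$ for all $k\ne j$, whereas $v_i=c$. Thus \eqref{eq:LSG} fails for $q=0$ and $\ep=c/2$.
\end{proof}

Following \cite{MKG21}, we say that $\id-A$ has the \emph{MBI property} if there is $\chi\in\Kinf$ such that $v\le A(v)+w$ implies $\|v\|\le\chi(\|w\|)$ for all $v,w\in\cone$.

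\begin{proposition}\label{prop:MBI}
Let $\Gamma$ be a gain operator of the form \eqref{eq:additive}.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_i\le\overline\gamma\in\Kinf$ for all $i$, then the MBI property implies (BO) and (SG).
\item If $\gamma_i\ge\underline\gamma\in\Kinf$ for all $i$, then (SG) implies the MBI property.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Condition (SG) holds with $\xi=\chi\circ\overline\gamma$. For (BO) we argue as in \cite[Proposition 3.11]{KaZ21}. Since $s^k(r)\le s^{k+1}(r)\le A(s^k(r))+(\overline\gamma(r)+r)\one$, we have $\|s^k(r)\|\le\chi(\overline\gamma(r)+r)$.

(ii) If $v\le A(v)+w$, then $v\le\Gamma(v,\underline\gamma^{-1}(\|w\|))$. So we can take $\chi=\xi\circ\underline\gamma^{-1}$.
\end{proof}

Hence (H1)--(H3) imply (BO) and (LSG). The next example shows that the converse fails.

\begin{example}\label{ex:noMBI}
Let $I=\N$ and $g(a):=2a^2/(1+a^2)$. Then $g\in\K$, $g(1)=1$ and $g(a)\le\min\{a,2a^2,2\}$. Consider $\Gamma_\otimes$ with
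\[
\gamma_{ij}=\frac ij\,g\ \text{ for } j>i,\qquad \gamma_{ij}=0\ \text{ for } j\le i,\qquad \gamma_i(q)=\frac q{i+1}.
\]
Every subsystem has infinitely many neighbors, so (H3) fails. The indicator vector $v$ of $\{n,n+1,\dots\}$ has norm one and satisfies $v\le A(v)+\frac1{n+1}\one$, so (H2) fails.

On the other hand, $\|s^{k+1}(r)\|\le g(\|s^k(r)\|)+2r$. This gives $\|s^k(r)\|\le4r$ for $r\le1/16$ and $\|s^k(r)\|\le2+2r$ for all $r$. Thus (BO) holds with $\rho(r)=34r$. Next, let $v\le\Gamma_\otimes(v,q)$ and $m_i:=\sup_{j\ge i}v_j/j$. Then $m_i\le m_{i+1}+\frac q{i(i+1)}$ and $m_i\to0$. Summing gives $m_i\le q/i$, so (SG) holds with $\xi=\id$. Since \eqref{eq:vanish} holds as well, (LSG) follows from Proposition~\ref{prop:standard}.
\end{example}

\section{Exact non-uniform ISS small-gain theorem}

We first show that (LSG) upgrades UGS to non-uniform ISS. No common overshoot bound for the subsystems is needed at this stage.

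\begin{proposition}\label{prop:descent}
Let $\Sigma$ be a UGS interconnection that admits $\Gamma$, and let $\Gamma$ satisfy (LSG) with gain $\xi$. Then $\Sigma$ is non-uniformly ISS, and $\xi$ is a componentwise asymptotic gain. The functions in \eqref{eq:NUISS} and \eqref{eq:AG} can be chosen to depend only on $\Gamma$, $\xi$, $(\beta_j)_{j\in I}$ and the function $\mu$ in \eqref{eq:UGS}.
\end{proposition}

\begin{proof}
We may assume $\mu\ge\id$. For each $i\in I$ and $R,\ep>0$, fix $F$ and $\delta$ as in (LSG). Choose $h_j>0$ with $\beta_j(R,h_j)\le\delta/2$ for $j\in F$, and set
\begin{equation}\label{eq:time}
\tau_i(\ep,R):=\frac{2R}{\delta}\sum_{j\in F}h_j .
\end{equation}

\noindent\textbf{Convergence time.}
Fix $x$ and $u$, and let $q:=\|u\|_\Uc$ and $r:=\max\{\|x\|_X,q\}$. We claim that
\begin{equation}\label{eq:settle}
R\ge\mu(r)\ \text{ and }\ t\ge\tau_i(\ep,R)\qquad\Longrightarrow\qquad\|\phi_i(t,x,u)\|_{X_i}\le\xi(q)+\ep .
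\end{equation}
With $v$ as in \eqref{eq:basic}, let $V(t):=\sup_{[t,\infty)}v$. This function is nonincreasing with values in $[0,R]^I$, and $q\le R$. By \eqref{eq:basic},
\begin{equation}\label{eq:step}
V_j(t+h_j)\le\frac\delta2+\Gamma_j(V(t),q),\qquad j\in F,\ t\ge0 .
\end{equation}
Start with $t_0:=0$. If some $j\in F$ satisfies $V_j(t_n)>\Gamma_j(V(t_n),q)+\delta$, select one such $j$ and set $t_{n+1}:=t_n+h_j$. Otherwise stop. For the selected index, \eqref{eq:step} gives
\[
V_j(t_{n+1})<V_j(t_n)-\frac\delta2 .
\]
As $V_j$ is nonincreasing with values in $[0,R]$, each $j\in F$ is selected at most $2R/\delta$ times. Hence the procedure stops at a time $t_*\le\tau_i(\ep,R)$. The vector $V(t_*)$ satisfies the premise of \eqref{eq:LSG}, so $V_i(t_*)\le\xi(q)+\ep$. This proves \eqref{eq:settle}.

\medskip\noindent\textbf{The $\KL$-estimates.}
With $\inf\emptyset=\infty$, define
\[
b_i(r,t):=\min\Big\{\mu(r),\ \inf\{\ep>0:\tau_i(\ep,R)\le t\text{ for some positive }R\ge\mu(r)\}\Big\}.
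\]
By \eqref{eq:UGS} and \eqref{eq:settle}, $\|\phi_i(t,x,u)\|_{X_i}\le b_i(r,t)+\xi(q)$. The function $b_i$ satisfies the assumptions of Lemma~\ref{lem:KL}. This yields \eqref{eq:AG} with $\tilde\beta_i(r,t)\le\tilde\sigma(r):=\mu(2r)+r$. Finally,
\[
\tilde\beta_i(\max\{\|x\|_X,q\},t)\le\tilde\beta_i(\|x\|_X,t)+\tilde\sigma(q),
\]
so \eqref{eq:NUISS} holds with $\gamma:=\tilde\sigma+\xi$.
\end{proof}

\begin{theorem}[Exact non-uniform ISS small-gain theorem]\label{thm:main}
Let $\Gamma$ be a gain operator.
\begin{enumerate}[label=(\roman*)]
\item Let $\Gamma$ satisfy (BO), and (LSG) with gain $\xi$. Then every $\Sigma\in\Nc(\Gamma)$ is non-uniformly ISS and has the componentwise asymptotic gain $\xi$. The functions in \eqref{eq:NUISS} and \eqref{eq:AG} can be chosen to depend only on $\Gamma$, $\xi$ and $(\beta_j)_{j\in I}$.
\item Conversely, let $I$ be at most countable and let every $\Sigma\in\Nc(\Gamma)$ be non-uniformly ISS. Then $\Gamma$ satisfies (BO) and (LSG). Moreover, (LSG) holds with every $\xi$ that is a componentwise asymptotic gain of all $\Sigma\in\Nc(\Gamma)$.
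\end{enumerate}
If $\Gamma$ is Lipschitz on bounded sets, then in (ii) it suffices to consider the networks of ODEs in $\Nc(\Gamma)$ with $X_i=\R^2$ whose right-hand side is Lipschitz on bounded sets.
\end{theorem}

\begin{proof}
The first step proves (i), and the other three prove (ii).

\medskip\noindent\textbf{Step 1: (BO) implies UGS.}
Let $\sigma\ge\id$ be a common overshoot bound. Fix $x$, $u$, $t<t_m(x,u)$ and any $r>0$ with $r\ge\max\{2\sigma(\|x\|_X),\|u\|_\Uc\}$. With $v$ as in \eqref{eq:basic}, let $W(\tau):=\sup_{[0,\tau]}v\in\cone$. Applying \eqref{eq:basic} with initial time $0$ gives
\[
W(\tau)\le\frac r2\one+\Gamma(W(\tau),r),\qquad \tau\in[0,t].
\]
The trajectory is uniformly continuous on $[0,t]$ in the norm of $X$. So there is $n\in\N$ such that, for $h:=t/n$ and $0\le k<n$,
\[
W((k+1)h)\le W(kh)+\frac r2\one\le\Gamma(W(kh),r)+r\one .
\]
Since $W(0)\le r\one\le s^1(r)$, induction gives $W(kh)\le s^{k+1}(r)$. Therefore $\|\phi(t,x,u)\|_X\le\rho(r)$. This proves \eqref{eq:UGS} with $\mu=\rho\circ(2\sigma)$, and Proposition~\ref{prop:descent} gives (i).

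\medskip\noindent\textbf{Step 2: A family of networks in $\Nc(\Gamma)$.}
From now on let $I\subset\N$. For $y\in\ell_\infty(I)$, $q\ge0$ and $\zeta>0$ define
\[
G_i(y,q,\zeta):=\frac1\zeta\int_0^\zeta\Gamma_i\big((y-h\one)^+,(q-h)^+\big)\,dh,\qquad G_i(y,q,0):=0 .
\]
The integrand, which we call $g(h)$, is nonincreasing in $h$. The function $G_i$ does not depend on $y_i$, and
\begin{equation}\label{eq:sandwich}
\begin{aligned}
0\le G(y,q,\zeta)&\le\Gamma(y^+,q)&&\text{for }\zeta\ge0,\\
G(y,q,\zeta)&\ge\Gamma\big((y-\zeta\one)^+,(q-\zeta)^+\big)&&\text{for }\zeta>0 .
\end{aligned}
\end{equation}
If $\|y-y'\|\le\eta$ and $|q-q'|\le\eta$, then the integrand for $(y',q')$ is at least $g(h+\eta)$. Hence
\[
G_i(y,q,\zeta)-G_i(y',q',\zeta)\le\frac1\zeta\int_0^\zeta\big(g(h)-g(h+\eta)\big)\,dh\le\frac{\eta\,g(0)}\zeta .
\]
Also, $G_i$ is locally absolutely continuous in $\zeta>0$, with $|\partial_\zeta G_i|\le g(0)/\zeta$. If $\|y\|\le R$ and $q\le R$, then $g(0)\le\|\Gamma(R\one,R)\|$. So $G$ is a Lipschitz map into $\ell_\infty(I)$ on each set $\{\|y\|\le R,\ q\le R,\ \zeta\ge\zeta_0\}$ with $\zeta_0>0$.

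Our networks depend on three parameters:
\begin{itemize}
\item numbers $\lambda_i\in(0,1]$;
\item a nondecreasing locally Lipschitz function $\Lambda:\R_+\to[1,\infty)$;
\item an odd Lipschitz function $\alpha:\R\to\R$ that is positive on $(0,\infty)$.
\end{itemize}
Let $\Uc=\PC_b(\R_+,\R)$, and let $X_i=\R^2$ with the maximum norm. Writing $x_i=(y_i,z_i)$, consider
\begin{equation}\label{eq:test}
\dot y_i=\lambda_i\Lambda(\|y\|)\big(-y_i+G_i(y,|u|,\zeta)+2\zeta\big),\qquad
\dot z_i=-\alpha(z_i),\qquad \zeta:=\inf_{j\in I}|z_j| .
\end{equation}
Let $\psi(r,\cdot)$ be the solution of $\dot\psi=-\alpha(\psi)$ with initial value $r\ge0$. Then $\psi\in\KL$.

The $z$-equation has a unique global solution in $\ell_\infty(I)$, and $\zeta(t)=\psi(\zeta(0),t)$. Thus $\zeta$ either vanishes identically or is bounded away from zero on compact intervals. In both cases the right-hand side of the $y$-equation is Lipschitz in $y$ on bounded subsets of $\ell_\infty(I)$, uniformly on compact time intervals. By the Picard--Lindel\"of theorem, \eqref{eq:test} has unique maximal solutions and defines a control system with the BIC property.

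The subsystem $\Sigma_i$ is the $i$th pair of equations, in which $(x_j)_{j\ne i}$ is replaced by an input $w$. The function $f:=G_i(y,|u|,\zeta)+2\zeta$ is then a bounded measurable function of time that does not involve $y_i$. So $\Sigma_i$ has unique Carath\'eodory solutions. With $\theta(t):=\lambda_i\int_0^t\Lambda(\|y(\tau)\|)\,d\tau$, they satisfy
\begin{equation}\label{eq:voc}
y_i(t)=e^{\theta(t_0)-\theta(t)}y_i(t_0)+\int_{t_0}^t\dot\theta(\tau)e^{\theta(\tau)-\theta(t)}f(\tau)\,d\tau,\qquad 0\le t_0\le t.
\end{equation}
Let $r:=\|x_i(0)\|_{X_i}$. We have $\zeta(\tau)\le|z_i(\tau)|\le\psi(r,\tau)\le r$ and $\dot\theta\ge\lambda_i$. Take $t_0=0$, use \eqref{eq:sandwich}, and split the integral of the term $2\zeta$ at $t/2$. This gives \eqref{eq:subISS} with
\[
\beta_i(r,t):=3re^{-\lambda_it/2}+2\psi(r,t/2)\le5r .
\]
In particular, $\Sigma_i$ is forward complete, and the network \eqref{eq:test} belongs to $\Nc(\Gamma)$.

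If $\Gamma$ is Lipschitz on bounded sets, we may instead take $G(y,q,\zeta):=\Gamma(y^+,q)$. Then \eqref{eq:sandwich} still holds, and the right-hand side of \eqref{eq:test} is Lipschitz on bounded sets. The remaining steps use only \eqref{eq:sandwich}, so they also prove the last assertion of the theorem.

\medskip\noindent\textbf{Step 3: Necessity of (LSG).}
Take $\lambda_j=1/j$, $\Lambda\equiv1$ and $\alpha=\id$. This network is non-uniformly ISS, so it has a componentwise asymptotic gain. We prove (LSG) with any such gain $\xi$. Let $\tilde\beta_i$ be as in \eqref{eq:AG}.

Fix $i,R,\ep$. Choose $\eta\in(0,1]$ with $\xi(q+\eta)\le\xi(q)+\ep/2$ for all $q\in[0,R]$, and $T>0$ with $\tilde\beta_i(R+2,T)\le\ep/2$. Set
\[
F:=\{j\in I:(R+2)e^{-T/j}\le R+1\},\qquad\delta:=\eta e^{-T}.
\]
The set $F$ is finite. Let $v\in[0,R]^I$ and $q\in[0,R]$ satisfy the premise of \eqref{eq:LSG}. Consider the solution with
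\[
y(0)=(R+2)\one,\qquad z(0)=\eta\one,\qquad u\equiv q+\eta .
\]
It is continuously differentiable, and $\zeta(t)=\eta e^{-t}\in[\delta,\eta]$ on $[0,T]$. We claim that $p_j:=y_j-v_j-\zeta$ is positive on $[0,T]$ for every $j$.

For $j\notin F$ this follows from $y_j(t)\ge(R+2)e^{-t/j}>R+1$. For $j\in F$ we have $p_j(0)>0$. If the claim fails, then, as $F$ is finite, there is a first time $t\in(0,T]$ at which $p_j(t)=0$ for some $j\in F$. At this time $\dot p_j(t)\le0$ and $y(t)\ge v+\zeta(t)\one$. But \eqref{eq:sandwich} gives
\[
\dot y_j(t)\ge\lambda_j\big(-v_j-\zeta(t)+\Gamma_j(v,q)+2\zeta(t)\big)\ge\lambda_j(\zeta(t)-\delta)\ge0 ,
\]
so $\dot p_j(t)\ge\zeta(t)>0$, a contradiction.

The claim and \eqref{eq:AG} now yield
\[
v_i\le y_i(T)\le\tilde\beta_i(R+2,T)+\xi(q+\eta)\le\xi(q)+\ep .
\]

\noindent\textbf{Step 4: Necessity of (BO).}
Take $\lambda_i=1$ for all $i$, so that $\theta$ in \eqref{eq:voc} does not depend on $i$. For $r>0$ define
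\[
\theta_k(r):=\sum_{l=1}^k\ln\Big(7+\frac{\|s^l(r)\|}r\Big).
\]
These numbers do not depend on $\alpha$ and $\Lambda$. Consider the solution with $y(0)=z(0)=6r\one$ and $u\equiv7r$, on an interval $[0,T]$ on which it exists and $\zeta\ge4r$. We claim that, for $t\in[0,T]$ and $k\ge0$,
\begin{equation}\label{eq:climb}
\theta(t)\ge\theta_k(r)\qquad\Longrightarrow\qquad y(t)\ge s^k(r)+6r\one .
\end{equation}
For $k=0$ this follows from \eqref{eq:voc}, since $G_i+2\zeta\ge8r$. Assume \eqref{eq:climb} for $k$, let $\theta(t)\ge\theta_{k+1}(r)$, and choose $t_0\le t$ with $\theta(t_0)=\theta_k(r)$. On $[t_0,t]$, the bounds \eqref{eq:sandwich} and $4r\le\zeta\le6r$ give
\[
G(y,7r,\zeta)+2\zeta\one\ge\Gamma(s^k(r),r)+8r\one=s^{k+1}(r)+7r\one .
\]
Since $y(t_0)\ge0$ and $e^{\theta(t_0)-\theta(t)}\le r/(7r+\|s^{k+1}(r)\|)$, formula \eqref{eq:voc} yields
\[
y(t)\ge\big(1-e^{\theta(t_0)-\theta(t)}\big)\big(s^{k+1}(r)+7r\one\big)\ge s^{k+1}(r)+6r\one .
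\]
This proves \eqref{eq:climb}.

The function $S(r):=\sup_k\|s^k(r)\|$ is nondecreasing. If it is finite and tends to zero as $r\to0$, then (BO) holds with $\rho(r):=r+\frac1r\int_r^{2r}S(\tau)\,d\tau$. We exclude the two other possibilities.

\emph{Case 1: $S(r)=\infty$ for some $r>0$.}
For $n\in\N$ choose $k_n$ with $\|s^{k_n}(r)\|\ge n$. Take $\alpha=\id$, and take $\Lambda$ with $\Lambda(n-1)\ge2^{n+2}\theta_{k_n}(r)$ for all $n$. The network is forward complete by assumption, and $\zeta(t)=6re^{-t}\ge4r$ on $[0,1/4]$. Let $t_n:=(1-2^{-n})/4$ for $n\ge0$. If $\|y\|\ge n-1$ on $[t_{n-1},1/4]$, then
\[
\theta(t_n)\ge2^{-n-2}\Lambda(n-1)\ge\theta_{k_n}(r),
\]
and \eqref{eq:climb} gives $\|y\|\ge n$ on $[t_n,1/4]$. By induction $\|y(1/4)\|\ge n$ for all $n$, which is impossible.

\emph{Case 2: there is $\ep>0$ with $S(r)>\ep$ for all $r>0$.}
Let $r_n:=2^{-n}$, choose $k_n\ge1$ with $\|s^{k_n}(r_n)\|\ge\ep$, and put $T_n:=\theta_{k_n}(r_n)>1$. Take $\Lambda\equiv1$. Let $\alpha$ be the odd continuous function that equals $r_n/T_n$ on $[4r_n,6r_n]$, is affine on the gaps $[3r_n,4r_n]$, and is constant on $[6r_1,\infty)$. Its Lipschitz constant is at most one. For $r=r_n$ we have $\zeta\ge4r_n$ on $[0,T_n]$, so $\|y(T_n)\|\ge\ep$ by \eqref{eq:climb}. The initial state and the input have norms $6r_n$ and $7r_n$, which tend to zero. This contradicts UGS.
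\end{proof}

Theorem~\ref{thm:main} and Propositions~\ref{prop:standard} and~\ref{prop:MBI} give the following explicit criteria.

\begin{corollary}\label{cor:standard}
Let $I$ be at most countable.
\begin{enumerate}[label=(\roman*)]
\item All networks in $\Nc(\Gamma_\boxplus)$ are non-uniformly ISS if and only if (BO) and (SG) hold.
\item All networks in $\Nc(\Gamma_\otimes)$ are non-uniformly ISS if and only if (BO), (SG) and \eqref{eq:vanish} hold.
\end{enumerate}
If $\underline\gamma\le\gamma_i\le\overline\gamma$ for all $i$ and some $\underline\gamma,\overline\gamma\in\Kinf$, then in both statements the pair (BO), (SG) may be replaced by the MBI property.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main}(i) contains the continuous-time case of \cite[Theorem 5.1]{Mir21b} for every index set, and Example~\ref{ex:noMBI} shows that it is strictly stronger. The paper \cite{Mir21b} also allows other time sets, such as $\Z$. Proposition~\ref{prop:descent} holds for these with the same proof, with the $h_j$ chosen in the time set. It can be combined with the UGS estimate obtained there from (H1) and (H2), so (H3) can be weakened to \eqref{eq:vanish} for these time sets as well. The sufficiency of (BO) and the converse are proved here only in continuous time.
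\end{remark}

\begin{remark}
Necessity refers to the whole class $\Nc(\Gamma)$. The estimate \eqref{eq:subISS} restricts only amplitudes, and the networks \eqref{eq:test} use this freedom through the global quantities $\|y\|$ and $\zeta$.

A particular network can be UGS without (BO), and then Proposition~\ref{prop:descent} still applies. For example, let $I=\Z^d$ with $d\le2$, let $\lambda_i\in(0,1]$, and consider
\[
\dot x_0=-x_0+u,\qquad \dot x_i=\lambda_i\Big(-x_i+\frac1{2d}\sum_{|j-i|=1}x_j\Big)\quad(i\ne0),
\]
with $\Uc=\PC_b(\R_+,\R)$. This network is UGS with $\mu=\id$, since $\dot x_i+x_i$ is a convex combination of $u$ and the $x_j$. It admits the summation operator with $\Gamma_0(s,q)=q$ and $\Gamma_i(s,q)=\frac1{2d}\sum_{|j-i|=1}s_j$. Here $\|s^k(r)\|\ge kr$, so (BO) and the MBI property fail. However, iterating $v\le\Gamma(v,q)$ gives $v_i\le q+\|v\|\pi_i(n)$, where $\pi_i(n)$ is the probability that the simple random walk started at $i$ avoids $0$ up to step $n$. By recurrence, $\pi_i(n)\to0$. So (SG) holds, and the network is non-uniformly ISS by Propositions~\ref{prop:standard} and~\ref{prop:descent}.
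\end{remark}

\section{Decay rates for linear gains}

The convergence time \eqref{eq:time} involves only finitely many subsystems, and the gains alone determine which ones. For linear gains we can describe more precisely how slow subsystems affect a given component.

In this section, let $\Gamma(s,q)=A(s)+\gamma(q)\one$ be a gain operator with $\gamma\in\Kinf$, where $A$ is monotone, subadditive and positively homogeneous. This covers linear gains in both standard formulations. We assume that
\begin{equation}\label{eq:lin}
A^k(\one)\le Ka^k\one\quad(k\ge0),\qquad \beta_j(r,t)=Mre^{-t/T_j}\quad(j\in I),
\end{equation}
with $K,M\ge1$, $a\in(0,1)$ and $T_j\ge1$. The first condition says that the spectral radius of $A$ is less than one. The time constants $T_j$ may be unbounded. Define
\[
\omega(t):=\big(e^{-t/T_j}\big)_{j\in I},\qquad E(t):=\sup_{k\ge0}A^k(\omega(t)).
\]
Thus $E(t)$ is the strong transitive closure of $A$ (see \cite{MKG21,KaZ21}) applied to the decay factors of the uncoupled subsystems. Note that $0<E_i(t)\le K$.

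\begin{theorem}[Worst-case decay]\label{thm:rates}
Assume \eqref{eq:lin}.
\begin{enumerate}[label=(\roman*)]
\item For each $\kappa\in(0,1)$ there are $C,c>0$, depending only on $\kappa,K,M,a$, such that every interconnection satisfying \eqref{eq:subISS} with these $\Gamma$ and $\beta_j$ is forward complete and, for all $i$, $t$, $x$ and $u$,
\[
\|\phi_i(t,x,u)\|_{X_i}\le C\,E_i(ct)^\kappa\,\|x\|_X+C\gamma(\|u\|_\Uc).
\]
\item There are such an interconnection of scalar ODEs and a state $x$ with $\|x\|_X=K$ for which $\phi_i(t,x,0)\ge E_i(t)$ for all $i\in I$ and $t\ge0$.
\end{enumerate}
In particular, all these interconnections are non-uniformly ISS if and only if $E_i(t)\to0$ as $t\to\infty$ for every $i$.
\end{theorem}

\begin{proof}
(i) Let $v$ and $q$ be as in \eqref{eq:basic}. For $t<t_m$, the vector $W:=\sup_{[0,t]}v$ satisfies $W\le A(W)+(M\|x\|_X+\gamma(q))\one$. Iterating this inequality and using \eqref{eq:lin}, we get
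\[
\|W\|\le R:=\frac K{1-a}\big(M\|x\|_X+\gamma(q)\big).
\]
So $t_m=\infty$, and $V(t):=\sup_{[t,\infty)}v\le R\one$.

Let $b:=(1+a)/2$. Choose $\eta\in(0,b-a]$ with $(1+\eta)^2\le b^{\kappa-1}$, and define $c>0$ by $(M/\eta)^c=1+\eta$. Fix $t\ge0$ and $n\in\N$, and let $h:=t/n$. For each $j$, either $Me^{-h/T_j}\le\eta$ or
\[
\omega_j(ct)=\big(e^{-h/T_j}\big)^{cn}\ge(\eta/M)^{cn}=(1+\eta)^{-n}.
\]
In both cases $Me^{-h/T_j}V_j(\tau)\le\eta V_j(\tau)+MR(1+\eta)^n\omega_j(ct)$ for all $\tau\ge0$. With $B:=A+\eta\,\id$, inequality \eqref{eq:basic} therefore gives
\[
V(\tau+h)\le B(V(\tau))+w,\qquad w:=MR(1+\eta)^n\omega(ct)+\gamma(q)\one .
\]
The operator $B$ is monotone, subadditive and positively homogeneous. Hence
\[
V(t)\le R\,B^n(\one)+\sum_{l=0}^{n-1}B^l(w),\qquad B^l(s)\le\sum_{k=0}^l\binom lk\eta^{l-k}A^k(s).
\]
The second inequality gives $B^l(\one)\le Kb^l\one$ and $B^l(\omega(ct))\le(1+\eta)^lE(ct)$. Since $\sum_{l<n}(1+\eta)^l\le(1+\eta)^n/\eta$, we obtain
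\[
V_i(t)\le KRb^n+\frac{MR}\eta\,b^{(\kappa-1)n}E_i(ct)+\frac K{1-b}\gamma(q)
\]
for every $n\in\N$. Put $\nu:=E_i(ct)/K\in(0,1]$ and choose $n$ with $b^n<\nu\le b^{n-1}$. Then $b^n\le\nu^\kappa$ and $b^{(\kappa-1)n}\le(b\nu)^{\kappa-1}$. Thus
\[
V_i(t)\le K\Big(1+\frac M\eta b^{\kappa-1}\Big)R\,\nu^\kappa+\frac K{1-b}\gamma(q).
\]
Inserting the value of $R$ and using $\nu\le1$ in the input term proves (i).

(ii) Consider $T_j\dot x_j=-x_j+A_j(|x|)$, $j\in I$. Since $A(s)\le A(s')+\|s-s'\|A(\one)$ and $T_j\ge1$, the right-hand side is globally Lipschitz on $\ell_\infty(I)$. We have
\begin{equation}\label{eq:voc2}
x_j(t)=e^{-t/T_j}x_j(0)+\int_0^t\frac1{T_j}e^{-(t-\tau)/T_j}A_j(|x(\tau)|)\,d\tau ,
\end{equation}
and the same formula for the subsystems gives \eqref{eq:subISS}. Let $x(0)=K\one$. Then $x(t)\ge\omega(t)$ for all $t$.

Assume that $x(t)\ge A^k(\omega(t))$ for all $t$. As $\omega$ is nonincreasing, $A(|x(\tau)|)\ge A^{k+1}(\omega(t))$ for $\tau\le t$. Also $x(0)\ge A^{k+1}(\omega(t))$ by \eqref{eq:lin}. The weights in \eqref{eq:voc2} add up to one, so $x(t)\ge A^{k+1}(\omega(t))$. Induction on $k$ completes the proof.
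\end{proof}

\begin{example}
Let $I=\Z^d$ with the $1$-norm $|\cdot|$, let $T_j=(1+|j|)^p$ with $p>0$, and let $A_i(s)=\sup_{j\ne i}a_{ij}s_j$. Fix $a\in(0,1)$.

If $a_{ij}=a$ for $|i-j|=1$ and $a_{ij}=0$ otherwise, then $E_0(t)=\sup_{k\ge0}a^k\exp(-t(1+k)^{-p})$. For large $t$, the worst-case decay of the component at the origin therefore lies between two functions of the form $\exp(-\mathrm{const}\cdot t^{1/(1+p)})$.

If $a_{ij}=a(1+|i-j|)^{-m}$ with $m>0$, then the product of the gains along any path between $0$ and $j$ is at most $(1+|j|)^{-m}$, and the direct edge attains this bound up to the factor $a$. Hence $E_0(t)$ is of order $t^{-m/p}$, and the worst-case decay at the origin is $t^{-m/p+o(1)}$.
\end{example}

\section{Application to subnetworks of unknown size}

Following \cite[Section 6]{Mir21b}, we regard $(\Sigma_i)_{i\in I}$ as a list of available components, of which an unknown subset $Q\subset I$ is present. The \emph{subnetwork} $\Sigma_Q=(X_Q,\Uc,\phi^Q)$ is an interconnection of $(\Sigma_i)_{i\in Q}$ in which the internal inputs from $I\setminus Q$ are set to zero. It is \emph{well-posed} if such an interconnection exists. In \cite[Theorem 6.1]{Mir21b}, well-posed finite subnetworks are shown to be ISS under (H1)--(H3), with estimates that may depend on $Q$. The componentwise estimates can in fact be chosen independently of $Q$, and under weaker assumptions.

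\begin{theorem}[Common estimates for all subnetworks]\label{thm:sub}
Let the subsystems $(\Sigma_i)_{i\in I}$ satisfy \eqref{eq:subISS} with a common overshoot bound, and let $\Gamma$ satisfy (BO) and (LSG). Then there are $\tilde\sigma,\gamma\in\Kinf$ and $\tilde\beta_i\in\KL$ with $\tilde\beta_i(r,t)\le\tilde\sigma(r)$, such that every well-posed subnetwork $\Sigma_Q$ is forward complete and satisfies
\[
\|\phi^Q_i(t,x,u)\|_{X_i}\le\tilde\beta_i(\|x\|_{X_Q},t)+\gamma(\|u\|_\Uc),\qquad i\in Q,\ t\ge0,\ x\in X_Q,\ u\in\Uc .
\]
In particular, if $Q$ is finite, then $\Sigma_Q$ is ISS with the transient bound $\max_{i\in Q}\tilde\beta_i$. Its overshoot bound $\tilde\sigma$ and its gain $\gamma$ do not depend on $Q$.
\end{theorem}

\begin{proof}
Extend a trajectory of $\Sigma_Q$ by zero to a continuous $X$-valued function. The norms of its components satisfy \eqref{eq:basic} with the given $\Gamma$ and $(\beta_j)_{j\in I}$. For $j\in Q$ this follows from \eqref{eq:subISS}, and for $j\notin Q$ the left-hand side is zero. Step~1 in the proof of Theorem~\ref{thm:main} and the proof of Proposition~\ref{prop:descent} use only \eqref{eq:basic}, continuity of the trajectory and the BIC property. They therefore apply to $\Sigma_Q$, and the functions they construct depend only on $\Gamma$, $\xi$ and $(\beta_j)_{j\in I}$.
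\end{proof}

\end{document}
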